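\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\def\hh{\mathfrak h}
\def\cc{\mathbb{C}}
\def\PP{\mathbb{P}}
\def\DD{\mathbb{D}}
\def\MM{M_d(\cc)}
\def\FF{\mathcal{F}}
\def\tr{{\rm tr}}
\def\Id{{\rm Id}}
\def\one{\mathbf{1}}
\def\bi{\mathbf{i}}
\def\bj{\mathbf{j}}
\def\im{\mathrm{i}}

\title{Bernstein Inequalities for Noncommuting Local Observables\\ in the Output of Irreducible Quantum Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Bernstein-type inequality for the output of every irreducible finite dimensional quantum Markov chain. It concerns the average of the translates of an observable acting on $m$ consecutive probes, and these translates need not commute. The exponent depends only on $m$, on the norm and stationary variance of the observable, and on the norm $\tau$ of the pseudoresolvent of the channel in the KMS inner product. Its variance factor is $m-1+2\tau$, which is optimal for all $m\geq1$ and $\tau\geq1$. The inequality of Girotti, Garrahan and Gu\c{t}\u{a} covers $m=1$ and also requires the multiplicative symmetrization of the channel to be irreducible. Under their assumptions we obtain a second bound, which has the same prefactor as theirs, a strictly larger exponent, and the optimal variance factor.
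\end{abstract}

\section{Introduction}

In a quantum Markov chain, a system meets a stream of fresh probes, one at a time. The system evolves under a quantum channel $\Phi$, and the probes leave in a finitely correlated state \cite{FNW92}. An observer who holds the probes can measure them one by one and average the results. The observer can also measure them jointly, for instance by measuring their energy with respect to a short range Hamiltonian. In both cases the quantity measured has the form
\[
\frac{S_n}{n}=\frac1n\sum_{k=1}^nA_k,
\]
where $A_k$ is a copy of a fixed observable $A$ placed on the probes $k,\dots,k+m-1$. Large deviations of such averages were studied by Ogata \cite{Og10}. Our concern is with explicit bounds at finite $n$.

The closest earlier result is due to Girotti, Garrahan and Gu\c{t}\u{a} \cite[Theorem 3]{GGG}; continuous time models are treated there and in \cite{BHR22}. Take $m=1$, and let $A$ have stationary mean $0$, stationary variance $b^2$ and norm $c$. Assume that both $\Phi$ and its multiplicative symmetrization $\Psi=\Phi^\dagger\Phi$ are irreducible, and let $\varepsilon$ be the spectral gap of $\Psi$. They prove that
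\begin{equation}\label{eq:GGG}
\PP_\rho\left(\frac{S_n}{n}\geq\gamma\right)\leq N_\rho\exp\left(-n\frac{\gamma^2\varepsilon}{6b^2}\,h\left(\frac{10c\gamma}{3b^2}\right)\right),
\qquad h(x)=\frac1{\sqrt{1+x}+x/2+1},
\end{equation}
where $N_\rho$ measures how far the initial state $\rho$ is from stationarity. The assumption on $\Psi$ is restrictive: it always fails when the probes are qubits and the stationary state is maximally mixed (Section \ref{ss:comp}). The Hoeffding-type bounds in \cite{GGG} avoid this assumption and cover functions of several outcomes. However, they do not involve the variance, and they are limited to commuting $A_k$.

For classical Markov chains, Bernstein inequalities under spectral gap conditions can be found in \cite{Le98,Pa15,JSF18}. Chatterjee \cite{Ch23} showed that time averages are governed by the $L_2$ norm $\tau$ of the pseudoresolvent, which is finite for every irreducible finite chain. Huang and Li \cite{HL24} gave exponential bounds in terms of $\tau$. Recently Zhu \cite{Zh26} reached the Bernstein form, with exponent $n\gamma^2/(160\tau(b^2+c\gamma))$ for functions of the state of a stationary chain on a general state space.

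For quantum spin chains, Anshu \cite{An16} treated noncommuting local Hamiltonians in states with finite correlation length, obtaining an exponent of order $\sqrt n\gamma$. Anshu and Metger \cite{AM23} proved Gaussian tails for the Hamming weight in injective matrix product states, for deviations sublinear in $n$. Gaussian tails for noncommuting Hamiltonians are known for other classes of states, such as product states and their short time evolutions; see \cite{WA23} and the references there.

This paper contains the following results, all for irreducible $\Phi$ in finite dimension. From now on $\tau$ is the norm of the pseudoresolvent of $\Phi$ in the KMS inner product.
\begin{itemize}
\item For every $m$ and every centered $A$, with no assumption on $\Psi$ and no commutativity,
\[
\PP_\rho\left(\frac{S_n}{n}\geq\gamma\right)\leq20N_\rho\exp\left(-\frac{n\gamma^2}{2(m-1+2\tau)b^2+5(m-\frac12+\tau)c\gamma}\right),
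\]
{\bf Theorem \ref{theo:main}}.
\item For $m=1$ and irreducible $\Psi$, a bound with prefactor $N_\rho$ which is smaller than \eqref{eq:GGG} for all $n$ and $\gamma$, {\bf Theorem \ref{theo:single}}.
\item Optimality of the variance factors in both theorems for $\tau\geq1$, and a lower bound $\tau-1$ for the coefficient of $c\gamma$, {\bf Proposition \ref{prop:sharp}}.
\item A version with the exact asymptotic variance, when this is positive, {\bf Proposition \ref{prop:exact}}, and a version for time-dependent observables when $\Psi$ is irreducible, {\bf Proposition \ref{prop:time}}.
\end{itemize}

Classically, one handles $m>1$ by splitting the sum into subsums with disjoint supports and using H\"older's inequality. This argument has no analogue for noncommuting subsums. We instead derive a renewal equation for the Laplace transform from a cluster expansion, a tool used for concentration in \cite{WA23}. As in \cite{Zh26}, we then control a perturbed resolvent along the real axis and exploit positivity. Two further ingredients give the optimal constant. The first is a Hilbert space model of the output in which the system carries the KMS inner product. The second is a Tauberian argument which returns to finite times with no loss in the exponent.

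Section \ref{sec:prel} fixes the setting. The two theorems are proved in Section \ref{sec:QMC}. Section \ref{sec:ext} deals with optimality and extensions, and Section \ref{sec:concl} lists some open questions.

\section{Notation and preliminaries}\label{sec:prel}

\subsection{Quantum channels and the KMS inner product}

The system has Hilbert space $\cc^d$ with $d\geq2$. Each probe has Hilbert space $\hh_a$, with a finite orthonormal basis $\{|i\rangle\}_{i\in I}$. The interaction is given by matrices $V_i\in\MM$ with $\sum_iV_i^*V_i=\one$, and the channel in the Heisenberg picture is $\Phi(x)=\sum_iV_i^*xV_i$. Our standing assumption is irreducibility, as in \cite{GGG}.

\medskip
\noindent{\bf Hypothesis (H):} $\Phi$ has exactly one invariant state $\sigma$, and $\sigma>0$.
\medskip

Under (H) the fixed points of $\Phi$ are the multiples of $\one$. We write $\|\cdot\|$ for the operator norm of a matrix. The Kubo--Martin--Schwinger (KMS) inner product on $\MM$ is
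\[
\langle x,y\rangle=\tr(\sigma^{1/2}x^*\sigma^{1/2}y).
\]
Both its norm and the induced norm on linear maps are denoted by $\|\cdot\|_2$, and adjoints are denoted by $\dagger$. The subspace $\FF=\{x:\tr(\sigma x)=0\}$ is the orthogonal complement of $\one$ and is invariant under $\Phi$. Let $\Pi$ be the orthogonal projection onto $\FF$. For a state $\rho$ put $N_\rho=\|\sigma^{-1/2}\rho\sigma^{-1/2}\|_2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Nrho}
|\tr(\rho x)|\leq N_\rho\|x\|_2,\qquad\text{and in particular }N_\rho\geq1.
\end{equation}

\subsection{Output state and local observables}

For $\bi\in I^N$ let $V_\bi=V_{i_N}\cdots V_{i_1}$, so that $V(N)=\sum_\bi V_\bi\otimes|\bi\rangle$ is an isometry from $\cc^d$ to $\cc^d\otimes\hh_a^{\otimes N}$. To an operator $B$ on $N$ probes we associate
\[
\Phi_B(x)=V(N)^*(x\otimes B)V(N)=\sum_{\bi,\bj}\langle\bi|B|\bj\rangle V_\bi^*xV_\bj,
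\qquad\omega_\rho(B)=\tr(\rho\,\Phi_B(\one)).
\]
The functional $\omega_\rho$ is the output state when the system starts in $\rho$. We have $\Phi_{B\otimes B'}=\Phi_B\Phi_{B'}$, and the identity on one probe gives $\Phi$. Hence $\omega_\rho(B\otimes\one)=\omega_\rho(B)$, and $\omega:=\omega_\sigma$ is translation invariant.

Let $A$ be a selfadjoint operator on $m\geq1$ probes, let $A_k$ be its copy on the probes $k,\dots,k+m-1$, and set $S_n=A_1+\dots+A_n$, with $S_n=0$ for $n\leq0$. A measurement of $S_n$ has the law
\[
\PP_\rho(S_n\in E)=\omega_\rho(1_E(S_n)),\qquad E\subseteq\mathbb R.
\]
If $A=\sum_if(i)|i\rangle\langle i|$, this is the law of $\sum_{k\leq n}f(X_k)$, where $X_k$ is the outcome of measuring the $k$-th probe. In that case $\omega(A)$ and $\omega(A^2)$ are the quantities $\pi(f)$ and $\pi(f^2)$ of \cite{GGG}. Diagonal operators on $m$ probes give functions of $m$ consecutive outcomes.

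\begin{lemma}\label{lem:norm}
Every operator $B$ on $N$ probes satisfies
\[
\|\Phi_B\|_2\leq\|B\|,\qquad
\max\{\|\Phi_B(\one)\|_2,\|\Phi_B^\dagger(\one)\|_2\}\leq\big(\omega(B^*B)\,\omega(BB^*)\big)^{1/4}.
\]
\end{lemma}
\begin{proof}
Since $\sigma$ is invariant, $\tilde V=\sum_\bi\sigma^{1/2}V_\bi^*\sigma^{-1/2}\otimes|\bi\rangle$ is an isometry. A direct computation gives $\Phi_B^\dagger(x)=\tilde V^*(x\otimes\bar B)\tilde V$, where $\bar B$ is the entrywise conjugate of $B$. Thus $\Phi_B$ and $\Phi_B^\dagger$ both have norm at most $\|B\|$ on $(\MM,\|\cdot\|)$. It follows that the spectral radius of $\Phi_B^\dagger\Phi_B$, which equals $\|\Phi_B\|_2^2$, is at most $\|B\|^2$.

The Cauchy--Schwarz inequality for the trace gives $\|x\|_2^4\leq\tr(\sigma x^*x)\tr(\sigma xx^*)$. For $x=\Phi_B(\one)$ we have $x^*x\leq\Phi_{B^*B}(\one)$ and $xx^*\leq\Phi_{BB^*}(\one)$, which proves the bound on $\|\Phi_B(\one)\|_2$. The same argument applies to $\Phi_B^\dagger$, because $\tr(\sigma\Phi_{B'}^\dagger(\one))=\overline{\omega(B')}$ for every $B'$.
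\end{proof}

Suppose that $\omega(A^2)=b^2$ and $\|A\|=c$. For a product $B=A_{k_1}\cdots A_{k_r}$, the lemma and the Cauchy--Schwarz inequality for $\omega$ give
\begin{equation}\label{eq:mono}
\|\Phi_B\|_2\leq c^r,\qquad\|\Phi_B(\one)\|_2,\ \|\Phi_B^\dagger(\one)\|_2\leq bc^{r-1},\qquad|\omega(B)|\leq b^2c^{r-2},
\end{equation}
the last one for $r\geq2$.

\subsection{The pseudoresolvent}

Define
\[
\tau=\|(\Id-\Phi)_{|\FF}^{-1}\|_2,\qquad\lambda=\|\Phi_{|\FF}\|_2,\qquad R(z)=(\Id-z\Phi)_{|\FF}^{-1}\,\Pi.
\]
Hypothesis (H) and $\|\Phi\|_2\leq1$ imply $1/2\leq\tau<\infty$. The channel $\Psi=\Phi^\dagger\Phi$ is irreducible exactly when $\lambda<1$. In that case its spectral gap is $\varepsilon=1-\lambda^2$, and
\[
\tau\leq\bar\tau:=\frac1{1-\lambda}=\frac{1+\lambda}{\varepsilon}.
\]

\begin{lemma}\label{lem:res}
For $0<z\leq1$ we have $\|R(z)\|_2\leq\tau/\sqrt z$. For complex $z$ with $|z-1|<1/\tau$ we have $\|R(z)\|_2\leq\tau/(1-\tau|z-1|)$.
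\end{lemma}
\begin{proof}
The first bound follows from
\[
\|x-z\Phi(x)\|_2^2-z\|x-\Phi(x)\|_2^2=(1-z)\big(\|x\|_2^2-z\|\Phi(x)\|_2^2\big)\geq0.
\]
The second follows from $\|x-z\Phi(x)\|_2\geq(\tau^{-1}-|z-1|)\|x\|_2$ for $x\in\FF$.
\end{proof}

\section{Quantum Markov Chains}\label{sec:QMC}

\subsection{Bernstein-type Inequality for Local Observables}

The bound involves two time scales,
\[
L=m-1+2\tau,\qquad\Theta=m-\tfrac12+\tau.
\]
Since $\tau\geq1/2$, they satisfy $m\leq\Theta\leq L\leq2\Theta$.

\begin{theo}\label{theo:main}
Assume (H). Let $A$ be a selfadjoint operator on $m$ probes with $\omega(A)=0$, $\omega(A^2)=b^2>0$ and $\|A\|=c$. Then for every state $\rho$, every $\gamma>0$ and every $n\geq1$,
\begin{equation}\label{eq:main}
\PP_\rho\left(\frac{S_n}{n}\geq\gamma\right)\leq20N_\rho\exp\left(-\frac{n\gamma^2}{2Lb^2+5\Theta c\gamma}\right).
\end{equation}
\end{theo}

Periodic channels are allowed. Lower tails are obtained by changing the sign of $A$.

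\begin{proof}
Fix $u>0$ such that $t:=cu\leq1/(5\Theta)$. Steps 1--4 establish the estimate
\begin{equation}\label{eq:mgf}
\omega_\rho(e^{uS_n})\leq20N_\rho e^{n\psi},\qquad\psi:=\frac{Lb^2u^2}{2}+\frac{\Theta^2b^2cu^3}{1-\Theta t},
\end{equation}
and Step 5 chooses $u$. Put $\eta=1/(4\Theta)$ and $\DD=\{z\in\cc:|z-1|\leq\eta\}$. From $b\leq c$, $L\leq2\Theta$ and $m\leq\Theta$ we get
\begin{equation}\label{eq:small}
\psi\leq\frac{\Theta t^2}{1-\Theta t}\leq\frac t4\leq\frac\eta5,\qquad|z|^m\leq e^{1/4}<1.3\quad\text{on }\DD.
\end{equation}

\bigskip
\noindent\textbf{1. A renewal equation for the Laplace transform.}

\noindent
Let $x_0=\one$. For $N\geq1$ let $x_N=\Phi_B(\one)$ with $B=\exp(uS_{N-m+1})$, regarded as an operator on $N$ probes. We must bound $a_N:=\tr(\rho x_N)>0$ at $N=n+m-1$.

For a finite set $T$ of positive integers define
\[
w(T)=\sum_{r\geq0}\frac{u^r}{r!}\sum_{\substack{(k_1,\dots,k_r):\\ \{k_1,\dots,k_r\}=T}}A_{k_1}\cdots A_{k_r}
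=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\exp\Big(u\sum_{k\in T'}A_k\Big),
\]
where the second equality is inclusion--exclusion. The first expression gives $e^{uS_n}=\sum_{T\subseteq\{1,\dots,n\}}w(T)$. The second shows that $w(T_1\cup T_2)=w(T_1)w(T_2)$ whenever $\min T_2\geq\max T_1+m$.

Call $T$ a \emph{cluster} if $\min T=1$ and successive elements of $T$ differ by at most $m-1$. We regard $w(T)$ as an operator on the first $\ell(T)=\max T+m-1$ probes. Every set containing $1$ splits uniquely into a cluster $T$ and a set of integers larger than $\ell(T)$. Separating the sets that contain $1$ from those that do not, we obtain
\begin{equation}\label{eq:renewal}
x_N=\Phi(x_{N-1})+\sum_{T\text{ cluster},\ \ell(T)\leq N}\Phi_{w(T)}(x_{N-\ell(T)}),\qquad N\geq1.
\end{equation}
Introduce the generating functions
\[
G(z)=\sum_{N\geq0}z^Nx_N,\qquad D(z)=\sum_{T\text{ cluster}}z^{\ell(T)}\Phi_{w(T)}=\sum_{r\geq1}u^rD_r(z),
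\]
where $D_r$ collects the words $(k_1,\dots,k_r)$ of length $r$.

There are $(m-1)^{j-1}$ clusters with $j$ elements (with $0^0=1$). So the words whose letters form a cluster have exponential generating function $\sum_{j\geq1}(m-1)^{j-1}(e^s-1)^j$. The series $e^s-1$ is dominated coefficientwise by $s/(1-s/2)$. Hence this generating function is dominated by $s/(1-\mu s)$, where $\mu=m-\frac12$, and there are at most $r!\,\mu^{r-1}$ such words of length $r$. Each has $m\leq\ell\leq mr$. With $\chi_r=\max\{|z|^m,|z|^{mr}\}$, the bounds \eqref{eq:mono} give
\begin{equation}\label{eq:Dr}
\begin{gathered}
\|D_r\|_2\leq\chi_r\mu^{r-1}c^r,\qquad\|D_r(\one)\|_2,\ \|D_r^\dagger(\one)\|_2\leq\chi_r\mu^{r-1}bc^{r-1},\\
\langle\one,D_1(\one)\rangle=0,\qquad|\langle\one,D_r(\one)\rangle|\leq\chi_r\mu^{r-1}b^2c^{r-2}\quad(r\geq2).
\end{gathered}
\end{equation}
In particular $D$ is analytic in the disc $\{|z|^m<1.3\}$, which contains $\DD$. The series $G$ converges near $0$ because $\|x_N\|_2\leq e^{Nt}$, and there \eqref{eq:renewal} reads
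\begin{equation}\label{eq:G}
(\Id-z\Phi-D(z))\,G(z)=\one.
\end{equation}
By Cramer's rule, $G$ extends meromorphically to $\{|z|^m<1.3\}$.

\bigskip
\noindent\textbf{2. Sharp bound for the variance.}

\noindent
Put $F=\Phi_A(\one)$, $F'=\Phi_A^\dagger(\one)$ and $C_k=\Re\,\omega(A_1A_{1+k})$. Then $F\in\FF$, and $C_k=\langle F',\Phi^{k-m}(F)\rangle$ for $k\geq m$. For $|z|<1$ define
\begin{equation}\label{eq:v}
v(z)=C_0+2\sum_{k\geq1}z^kC_k=C_0+2\sum_{k=1}^{m-1}z^kC_k+2z^m\langle F',R(z)F\rangle.
\end{equation}
The last expression extends $v$ to a neighbourhood of $\DD$. We claim that
\begin{equation}\label{eq:vbound}
0\leq v(z)\leq\left(m-1+\frac{2\tau}{\sqrt z}\right)b^2,\qquad0<z\leq1.
\end{equation}
Bounding \eqref{eq:v} term by term would give $2m-1$ in place of $m-1$. To do better, we realize the system at all times and the observables $A_k$ in a single Hilbert space.

\begin{lemma}\label{lem:model}
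Let $A$ be a selfadjoint operator on $m$ probes, not necessarily centered, and let $N=n+m-1$. There are a Hilbert space $\mathcal K$, linear maps $J_0,\dots,J_N:\MM\to\mathcal K$ and vectors $\xi_1,\dots,\xi_n\in\mathcal K$ such that the following relations hold with $Q=\Id$:
\begin{enumerate}
\item[(a)] $J_l^\dagger J_j=Q\Phi^{j-l}$ for $l\leq j$,
\item[(b)] $J_j^\dagger\xi_k=Q\Phi^{k-1-j}(F)$ for $j\leq k-1$,
\item[(c)] $J_j^\dagger\xi_k=(\Phi^\dagger)^{j-k-m+1}(F')$ for $j\geq k+m-1$,
\item[(d)] $\Re\langle\xi_l,\xi_k\rangle=C_{|k-l|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a positive definite operator $Q$ on $(\MM,\langle\cdot,\cdot\rangle)$ \emph{admissible} if (a)--(d) can be realized. We construct two admissible operators and reach $\Id$ by the arithmetic--harmonic mean iteration for the geometric mean (see \cite{KA80} for operator means). Stability under both averaging and inversion is a familiar theme in the theory of passive linear systems \cite{AL10}.

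Let $\mathcal K$ be the space of operators from $\cc^d$ to $\cc^d\otimes\hh_a^{\otimes N}$ with the Hilbert--Schmidt product, and set
\[
J_jx=\sum_\bi V_{i_N}\cdots V_{i_{j+1}}\,x\,V_{i_j}\cdots V_{i_1}\sigma^{1/2}\otimes|\bi\rangle,\qquad\xi_k=(\one\otimes A_k)V(N)\sigma^{1/2}.
\]
Using $\Phi(\one)=\one$ and the invariance of $\sigma$, we find in the respective ranges of indices
\begin{align*}
\langle J_lx,J_jy\rangle&=\tr(\sigma x^*\Phi^{j-l}(y)),&\langle J_jx,\xi_k\rangle&=\tr(\sigma x^*\Phi^{k-1-j}(F)),\\
\langle\xi_k,J_jy\rangle&=\tr(\sigma\,\Phi_A\Phi^{j-k-m+1}(y)),&\langle\xi_l,\xi_k\rangle&=\omega(A_lA_k).
\end{align*}
The operator $Q_0(y)=\sigma^{-1/2}y\sigma^{1/2}$ satisfies $\langle x,Q_0y\rangle=\tr(\sigma x^*y)$, so it is admissible.

Now replace $J_jx$ by $(J_j(x^*))^*$ and $\xi_k$ by $\xi_k^*$. Taking adjoints conjugates Hilbert--Schmidt products, and the maps $\Phi$ and $\Phi_A$ commute with $*$. Hence (c) and (d) are unchanged, while in (a) and (b) the form $\tr(\sigma x^*y)$ becomes $\tr(\sigma yx^*)=\langle x,Q_0^{-1}y\rangle$. So $Q_0^{-1}$ is admissible too.

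The right hand sides of (a)--(d) are affine in $Q$. Taking the direct sum of two realizations and dividing by $\sqrt2$, we see that the arithmetic mean of two admissible operators is admissible. In terms of $\hat J_j=J_jQ^{-1}$, relations (a)--(c) are equivalent to
\[
\hat J_l^\dagger\hat J_j=\Phi^{j-l}Q^{-1},\qquad\hat J_j^\dagger\xi_k=\Phi^{k-1-j}(F),\qquad\hat J_j^\dagger\xi_k=Q^{-1}(\Phi^\dagger)^{j-k-m+1}(F').
\]
These are affine in $Q^{-1}$, so the harmonic mean of two admissible operators is admissible as well.

Define $Q_{p+1}=(Q_p+Q_p^{-1})/2$. Then $Q_{p+1}$ and $Q_{p+1}^{-1}$ are the arithmetic and harmonic means of $Q_p$ and $Q_p^{-1}$, so by induction all these operators are admissible. By the spectral theorem $Q_p\to\Id$. Fix a basis $(e_\alpha)$ of $\MM$. The Gram matrices of the finite families $\{J_je_\alpha,\xi_k\}$ realizing $Q_p$ are positive semidefinite with bounded diagonal. Any limit point is the Gram matrix of a realization for $Q=\Id$.
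\end{proof}

We now imitate the martingale decomposition of a stationary sequence. Take the realization with $Q=\Id$, and view $\mathcal K$ as a real Hilbert space with product $\Re\langle\cdot,\cdot\rangle$. Let $P_j$ be the orthogonal projection onto the real span of the ranges of $J_0,\dots,J_j$ and of the vectors $\xi_l$ with $l+m-1\leq j$. These projections increase with $j$, and $P_{k+m-1}\xi_k=\xi_k$.

Moreover $P_{k-1}\xi_k=J_{k-1}F$. Indeed, by (a) and (b), the vector $\xi_k-J_{k-1}F$ is orthogonal to the range of $J_j$ for $j\leq k-1$. By (c) and (d), for $l\leq k-m$,
\[
\Re\langle\xi_l,J_{k-1}F\rangle=\Re\langle F',\Phi^{k-l-m}(F)\rangle=C_{k-l}=\Re\langle\xi_l,\xi_k\rangle.
\]
With $d_{k,j}=(P_{k+j}-P_{k+j-1})\xi_k$ we therefore have
\[
\xi_k=J_{k-1}F+\sum_{j=0}^{m-1}d_{k,j},\qquad\sum_{j=0}^{m-1}\|d_{k,j}\|_{\mathcal K}^2=b^2-\|F\|_2^2.
\]
For fixed $j$ the vectors $d_{k,j}$ are mutually orthogonal. So for $0<z<1$,
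\[
\Big\|\sum_{k=1}^nz^{k-1}\xi_k\Big\|_{\mathcal K}\leq\Big\|\sum_{k=1}^nz^{k-1}J_{k-1}F\Big\|_{\mathcal K}+\left(\frac{m(b^2-\|F\|_2^2)}{1-z^2}\right)^{1/2}.
\]
The squares of the two norms are determined by (d) and (a). As $n\to\infty$ they converge to $v(z)/(1-z^2)$ and $(2\Re\langle F,R(z)F\rangle-\|F\|_2^2)/(1-z^2)$, respectively. Thus $v(z)\geq0$, and Lemma \ref{lem:res} gives
\[
\sqrt{v(z)}\leq\sqrt{2\tau/\sqrt z-1}\;\|F\|_2+\sqrt m\,\sqrt{b^2-\|F\|_2^2}.
\]
The Cauchy--Schwarz inequality in $\mathbb R^2$ yields \eqref{eq:vbound} for $z<1$, and continuity gives the case $z=1$.

\bigskip
\noindent\textbf{3. The dominant pole.}

\noindent
For $z\in(0,1]\cup\DD$ set
\[
y(z)=\sum_{p\geq1}(R(z)D(z))^p(\one)\in\FF,\qquad W(z)=\langle\one,D(z)(\one+y(z))\rangle=\sum_{r\geq2}u^rW_r(z).
\]
The estimates below show that these series converge absolutely. The coefficient $W_r$ is the sum of the terms $\langle\one,D_{r_0}RD_{r_1}\cdots RD_{r_p}(\one)\rangle$ with $r_0+\dots+r_p=r$. There are $\binom{r-1}{p}$ terms for each $p$. By \eqref{eq:Dr}, each is at most
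\[
\chi_{r_0}\cdots\chi_{r_p}\,b^2c^{r-2}\mu^{r-1-p}\|R\|_2^p
\]
in modulus. The series for $y$ is estimated in the same way.

On $\DD$ we have $\chi_r\leq1.3^r$ and $\|R\|_2\leq\frac43\tau$. Since $\mu+\tau=\Theta$, it follows that $1.3\,t\,(\mu+\|R\|_2)<0.35$. Hence $y$ and $W$ are analytic in a neighbourhood of $\DD$, and on $\DD$
\begin{equation}\label{eq:disc}
\|y\|_2\leq\sum_{r\geq1}0.35^r=\frac7{13},\qquad\|\one+y\|_2\leq1.14,\qquad|W|\leq1.3\,t\cdot\frac7{13}\leq0.56\,\eta.
\end{equation}

On $(0,1]$ we have $\chi_r\leq z$ and $\|R\|_2\leq\tau/\sqrt z$, so $|W_r|\leq z\,b^2c^{r-2}\Theta^{r-1}$. The coefficient $W_2$ can be computed exactly:
\[
\langle\one,D_2(\one)\rangle=z^m\Big(\frac{C_0}2+\sum_{k=1}^{m-1}z^kC_k\Big),\qquad\langle\one,D_1RD_1(\one)\rangle=z^{2m}\langle F',RF\rangle,
\]
and therefore $W_2=z^mv(z)/2$. Together with \eqref{eq:vbound}, this gives
\begin{equation}\label{eq:real}
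|W(z)|\leq z\left(\frac{v(z)u^2}2+\frac{\Theta^2b^2cu^3}{1-\Theta t}\right)\leq\sqrt z\,\psi,\qquad0<z\leq1.
\end{equation}

From $y=RD(\one+y)$ we get $(\Id-z\Phi-D)(\one+y)=(1-z-W)\one$. Comparing with \eqref{eq:G}, we find that
\begin{equation}\label{eq:schur}
(1-z-W(z))\,G(z)=\one+y(z)
\end{equation}
on $(0,1]\cup\DD$, except possibly at the isolated points where $\Id-z\Phi-D(z)$ is singular. So every pole of $G$ in this set is a zero of $1-z-W(z)$. By \eqref{eq:disc} and Rouch\'e's theorem there is exactly one zero $z_0$ in $\DD$, and it is simple. There is no zero in $(0,e^{-\psi}]$, because there $1-z>\sqrt z\log(1/z)\geq\sqrt z\,\psi$. Note also that $[e^{-\psi},1]\subset\DD$ by \eqref{eq:small}.

Pringsheim's theorem \cite[Theorem IV.6]{FS09} states that a power series with nonnegative coefficients and finite positive radius of convergence is singular at the positive real point of its circle of convergence. We apply it to
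\[
g(z)=\tr(\rho\,G(z))=\sum_{N\geq0}a_Nz^N.
\]
For $\rho=\sigma$, Jensen's inequality gives $a_N\geq1$. Thus $G$ has a pole in $(0,1]$, and this pole must be $z_0$. Hence
\begin{equation}\label{eq:z0}
1-\eta/5\leq e^{-\psi}<z_0\leq1.
\end{equation}
For arbitrary $\rho$, the function $g$ has no pole in $(0,z_0)$, so its series converges for $|z|<z_0$.

Write $g(z)=\alpha/(z_0-z)+\tilde g(z)$, with $\tilde g$ analytic on $\DD$. On $\partial\DD$, equations \eqref{eq:Nrho}, \eqref{eq:disc} and \eqref{eq:schur} give $|g|\leq1.14N_\rho/(0.44\eta)\leq2.6N_\rho/\eta$, while $|z-z_0|\geq0.8\eta$. The residue theorem and the maximum principle then yield
\begin{equation}\label{eq:res}
|\alpha|\leq2.6N_\rho,\qquad\sup_\DD|\tilde g|\leq5.85N_\rho/\eta.
\end{equation}

\bigskip
\noindent\textbf{4. Return to finite times.}

\noindent
We have no estimate for $g$ on the part of the circle $|z|=z_0$ outside $\DD$. To avoid needing one, we show that $a_N$ varies slowly and then average with a Fej\'er kernel, as in the proof of the Wiener--Ikehara theorem \cite{Ko04}. Slow variation follows from an estimate in the style of Araki \cite{Ar69}.

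\begin{lemma}\label{lem:slow}
For all $N\geq0$ we have $e^{-\eta}\leq a_{N+1}/a_N\leq e^\eta$.
\end{lemma}
\begin{proof}
Put $k=N-m+1$. If $k<0$ then $a_N=a_{N+1}=1$, so assume $k\geq0$. The $r$-fold commutator ${\rm ad}_{S_k}^r(A_{k+1})$ acts only on probes with index at least $k+1-r(m-1)$. It therefore commutes with all but at most $(r+1)(m-1)$ of the terms of $S_k$. By induction its norm is at most $c\,r!\,(2(m-1)c)^r$. For $0\leq s\leq u/2$ this gives
\[
\|e^{sS_k}A_{k+1}e^{-sS_k}\|\leq\frac c{1-(m-1)t}\leq\frac{5c}4.
\]
The operator $E(s)=e^{sS_{k+1}}e^{-sS_k}$ solves $E'(s)=E(s)e^{sS_k}A_{k+1}e^{-sS_k}$. By Gr\"onwall's inequality, $E:=E(u/2)$ and its inverse have norm at most $e^{5t/8}\leq e^{\eta/2}$. Since $e^{uS_{k+1}}=e^{uS_k/2}E^*Ee^{uS_k/2}$, we obtain $e^{-\eta}e^{uS_k}\leq e^{uS_{k+1}}\leq e^\eta e^{uS_k}$. It remains to apply $\omega_\rho$.
\end{proof}

Fix $\zeta\in(e^{-\psi},z_0)$, and put $q_N=a_N\zeta^N$, $\nu=1.2\eta$ and $\theta_0=0.96\eta$. By Lemma \ref{lem:slow} and \eqref{eq:small},
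\begin{equation}\label{eq:q}
q_{N+j}\geq e^{-\nu|j|}q_N,\qquad j\geq-N.
\end{equation}
Let $\hat K(\theta)=(1-|\theta|/\theta_0)_+$ and $K(j)=\frac1{2\pi}\int\hat K(\theta)e^{\im j\theta}d\theta$. The kernel $K$ is even and nonnegative, and $\sum_{j\in\mathbb Z}K(j)=1$. Integrating the series for $g$ term by term gives
\[
\sum_{j\geq-N}K(j)q_{N+j}=\frac1{2\pi}\int\hat K(\theta)e^{-\im N\theta}g(\zeta e^{\im\theta})\,d\theta.
\]
The arc of integration lies in $\DD$, because $|\zeta e^{\im\theta}-1|^2\leq(\eta/5)^2+\theta_0^2<\eta^2$. The same identity holds for the function $\alpha/(z_0-z)$, with $q_M$ replaced by $\alpha z_0^{-1}(\zeta/z_0)^M$. The contribution of this function is therefore at most $|\alpha|/z_0$ in modulus. Since $z_0\geq0.95$, we deduce from \eqref{eq:res} that
\[
\sum_{j\geq-N}K(j)q_{N+j}\leq\left(\frac{2.6}{0.95}+\frac{0.96\cdot5.85}{2\pi}\right)N_\rho\leq3.7N_\rho.
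\]
For $j<-N$, inequality \eqref{eq:q} gives $e^{-\nu|j|}q_N\leq e^{-\nu N}q_N\leq q_0=1$. These indices have total $K$-weight at most $1/2$. Using \eqref{eq:q} for the other indices, we get
\[
q_N\sum_{j\in\mathbb Z}K(j)e^{-\nu|j|}\leq3.7N_\rho+\tfrac12\leq4.2N_\rho.
\]
By Poisson summation,
\[
\sum_{j\in\mathbb Z}e^{-\nu|j|}e^{\im j\theta}=\sum_{l\in\mathbb Z}\frac{2\nu}{\nu^2+(\theta+2\pi l)^2}\geq\frac2\nu\left(1-\frac{\theta^2}{\nu^2}\right).
\]
Integrating against $\hat K/(2\pi)$ and using $\theta_0/\nu=0.8$ gives
\[
\sum_{j\in\mathbb Z}K(j)e^{-\nu|j|}\geq\frac{\theta_0}{\pi\nu}\left(1-\frac{\theta_0^2}{6\nu^2}\right)>0.227.
\]
Hence $q_N\leq18.6N_\rho$. Let $\zeta\uparrow z_0$ and take $N=n+m-1$. Since $z_0^{-(m-1)}\leq e^{\Theta\psi}\leq e^{1/20}$, we conclude that
\begin{equation}\label{eq:mgfz}
\omega_\rho(e^{uS_n})\leq20N_\rho z_0^{-n}.
\end{equation}
In view of \eqref{eq:z0}, this proves \eqref{eq:mgf}.

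\bigskip
\noindent\textbf{5. Chernoff bound.}

\noindent
Since $\Theta\leq L$,
\[
\psi\leq\frac{Lb^2u^2}2\cdot\frac{1+\Theta t}{1-\Theta t}\leq\frac{Lb^2u^2}{2-5\Theta t}.
\]
The choice $u=\gamma/(Lb^2+5\Theta c\gamma)$ satisfies $t<1/(5\Theta)$ and gives $\gamma u-\psi\geq\gamma^2/(2Lb^2+5\Theta c\gamma)$. Markov's inequality, $\PP_\rho(S_n\geq n\gamma)\leq e^{-nu\gamma}\omega_\rho(e^{uS_n})$, now yields \eqref{eq:main}.
\end{proof}

\subsubsection{Comparison with the earlier bound}\label{ss:comp}

When \eqref{eq:GGG} applies, we have $m=1$, $L\leq4/\varepsilon$ and $\Theta\leq\bar\tau+\frac12\leq2/\varepsilon$. The exponent in \eqref{eq:main} is then at least $n\gamma^2\varepsilon/(8b^2+10c\gamma)$. The exponent in \eqref{eq:GGG} is at most $n\gamma^2\varepsilon/(12b^2+10c\gamma)$.

Here is a class of chains to which \eqref{eq:GGG} never applies. Let $|I|=2$ and $\sigma=\one/d$, so that $V_1^*V_1+V_2^*V_2=V_1V_1^*+V_2V_2^*=\one$. Put $X=V_1V_1^*$ and $Z=V_1V_2^*$. The Kraus operators of $\Psi$ are $X$, $\one-X$, $Z$ and $Z^*$. The two identities imply $XZ=ZX$ and $ZZ^*=Z^*Z=X-X^2$. So these four operators have a common eigenvector, and $\Psi$ is reducible. Hypothesis (H) can still hold, for example when $\sqrt2V_1$ and $\sqrt2V_2$ are unitaries with no nontrivial common invariant subspace.

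Finally, let us explain why H\"older's inequality cannot reduce $m>1$ to $m=1$. Consider a qubit in the state $|0\rangle$, with $B=|0\rangle\langle1|+|1\rangle\langle0|$ and $B'=s|1\rangle\langle1|$. The laws of $B$ and of $B'$ do not depend on $s$, yet $\langle0|e^{B+B'}|0\rangle\to\infty$ as $s\to\infty$.

\subsection{Bernstein-type Inequality for Single Probes}

Because of the factor $20$, the bound \eqref{eq:main} can exceed \eqref{eq:GGG} when the exponent is small. Under the assumptions of \cite{GGG} this factor can be removed, and the coefficient of $c\gamma$ can be reduced at the same time.

\begin{theo}\label{theo:single}
Assume (H) and that $\Psi$ is irreducible. Put $\bar\tau=1/(1-\lambda)$ and $\kappa=\bar\tau+\frac12$. Let $A$ be a selfadjoint operator on one probe with $\omega(A)=0$, $\omega(A^2)=b^2>0$ and $\|A\|=c$. Then for every state $\rho$, every $\gamma>0$ and every $n\geq1$,
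\begin{equation}\label{eq:single}
\PP_\rho\left(\frac{S_n}n\geq\gamma\right)\leq N_\rho\exp\left(-n\frac{\gamma^2}{2\bar\tau b^2}\,h\left(\frac{\kappa c\gamma}{\bar\tau b^2}\right)\right).
\end{equation}
\end{theo}

The rates in \eqref{eq:GGG} and \eqref{eq:single} both have the form
\begin{equation}\label{eq:legendre}
\frac{\gamma^2}{a}\,h\left(\frac{2s\gamma}{a}\right)=\sup_{0<u<1/s}\left(\gamma u-\frac{au^2}{2(1-su)}\right),
\end{equation}
which is strictly decreasing in $a$ and in $s$. In \eqref{eq:GGG} the parameters are $a=6b^2/\varepsilon$ and $s=10c/\varepsilon$. In \eqref{eq:single} they are $a=2(1+\lambda)b^2/\varepsilon<4b^2/\varepsilon$ and $s=\kappa c<2c/\varepsilon$. Thus \eqref{eq:single} is strictly stronger for all $n$ and $\gamma$.

\begin{proof}
Let $0<t=cu<1/\kappa$, $\beta=b/c$, $\delta=e^t-1$ and $B=e^{uA}-\one$. Then $\delta\leq t/(1-t/2)<1-\lambda$, and
\[
\|B\|\leq\delta,\qquad\omega(B^2)\leq\beta^2\delta^2,\qquad0\leq\omega(B)\leq\beta^2(\delta-t).
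\]
As in \cite{GGG}, we start from $\omega_\rho(e^{uS_n})\leq N_\rho\|\Phi+\Phi_B\|_2^n$.

Take unit vectors $x=\alpha\one+x_0$ and $y=\alpha'\one+y_0$ with $x_0,y_0\in\FF$. Write $\|x_0\|_2=\sin\phi$ and $\|y_0\|_2=\sin\phi'$ with $\phi,\phi'\in[0,\pi/2]$, and put $p=\cos\phi\cos\phi'$ and $q=\sin\phi\sin\phi'$. Apply Lemma \ref{lem:model} to $B$ with $m=n=1$. Relations (b) and (c) give
\[
\begin{split}
\Re\langle x,(\Phi+\Phi_B)y\rangle={}&\Re(\bar\alpha\alpha')(1+\omega(B))+\Re\langle x_0,(\Phi+\Phi_B)y_0\rangle\\
&+\Re\big\langle J_0(\bar\alpha'x_0)+J_1(\bar\alpha y_0),\xi_1\big\rangle.
\end{split}
\]
By (a) and (d), the last term is at most $\beta\delta Y$, where $Y\geq0$ is defined by
\[
Y^2=\cos^2\phi'\sin^2\phi+\cos^2\phi\sin^2\phi'+2\lambda pq=\sin^2(\phi-\phi')+2(1+\lambda)pq.
\]
Since $p\leq1$ and $p+q=\cos(\phi-\phi')\leq1-\frac12\sin^2(\phi-\phi')$, we obtain
\[
\begin{split}
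\Re\langle x,(\Phi+\Phi_B)y\rangle&\leq1+\omega(B)-\tfrac12\sin^2(\phi-\phi')-(1-\lambda-\delta)q+\beta\delta Y\\
&\leq1+\omega(B)-\frac{1-\lambda-\delta}{2(1+\lambda)}Y^2+\beta\delta Y.
\end{split}
\]
Maximizing over $Y$ and then using $\delta\leq t/(1-t/2)$ gives
\[
\|\Phi+\Phi_B\|_2-1\leq\beta^2\left(\delta-t+\frac{(\bar\tau-\frac12)\delta^2}{1-\bar\tau\delta}\right)
\leq\beta^2t^2\frac{\bar\tau-\kappa t/2}{(1-t/2)(1-\kappa t)}\leq\frac{\bar\tau b^2u^2}{1-\kappa cu}.
\]
The claim follows from Markov's inequality and \eqref{eq:legendre}.
\end{proof}

\section{Extensions and Applications}\label{sec:ext}

\subsection{Classical Markov Chains and Optimality}

Let $(Y_k)_{k\geq0}$ be an irreducible Markov chain on $d$ states, with transition matrix $P=(p_{xy})$ and invariant law $(\sigma_x)$. The Kraus operators $V_{xy}=\sqrt{p_{xy}}\,|y\rangle\langle x|$ define a channel satisfying (H), with outcomes $X_k=(Y_{k-1},Y_k)$. This channel acts as $P$ on diagonal matrices and annihilates their orthogonal complement. Hence $\tau=\max\{1,\tau_P\}$, where $\tau_P$ is the norm of $(\Id-P)^{-1}$ on centered functions in $L_2(\sigma)$. Theorem \ref{theo:main} therefore covers empirical fluxes, and functions of $m+1$ consecutive states, for every irreducible finite chain. Two-state chains already show that the variance factors cannot be improved.

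\begin{prop}\label{prop:sharp}
Fix $m\geq1$ and $\tau\geq1$, and put $\lambda=1-1/\tau$.
\begin{enumerate}
\item There are a channel with these values of $\tau$ and $\lambda$, and a centered observable on $m$ probes, with the following property. If $C,K,K'>0$ are such that
\begin{equation}\label{eq:form}
\PP_\sigma(S_n\geq n\gamma)\leq C\exp\left(-\frac{n\gamma^2}{2Kb^2+K'c\gamma}\right)\qquad\text{for all }n\geq1,\ \gamma>0,
\end{equation}
then $K\geq m-1+2\tau$. Likewise, the variance factor $2\bar\tau$ in \eqref{eq:single} cannot be lowered.
\item If \eqref{eq:form} holds for all channels and centered observables with the given $\tau$ and $m$, with $K$ and $K'$ depending only on $\tau$ and $m$, then $K'\geq\tau-1$. Likewise, $\kappa=\bar\tau+\frac12$ in \eqref{eq:single} cannot be replaced by a positive number smaller than $\bar\tau-1$.
\end{enumerate}
\end{prop}
\begin{proof}
Consider the stationary chain on $\{-1,1\}$ with $p_{xy}=\lambda\delta_{xy}+(1-\lambda)\sigma_y$. The associated channel has the prescribed $\lambda$, and $\tau=\bar\tau$.

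1. Take $\sigma$ uniform, so that $\mathbb E[Y_jY_k]=\lambda^{|j-k|}$. Let $A$ be the diagonal operator with value $x_1+(1-\lambda)(x_2+\dots+x_m)+y_m$ on the outcomes $(x_1,y_1),\dots,(x_m,y_m)$. Then $c=(1-\lambda)L$, and along the chain
\[
A_1=Y_0+(1-\lambda)(Y_1+\dots+Y_{m-1})+Y_m.
\]
Summing geometric series gives $\mathbb E[A_1Y_j]=1+\lambda$ for $0\leq j\leq m$, so $b^2=(1+\lambda)c$. The difference $S_n-c\sum_{k=1}^nY_k$ is bounded. By the central limit theorem for $(Y_k)$, the variable $S_n/\sqrt n$ converges in law to a centered Gaussian with variance
\[
c^2\,\frac{1+\lambda}{1-\lambda}=Lb^2.
\]
Put $\gamma=s/\sqrt n$ in \eqref{eq:form}, let $n\to\infty$, and then let $s\to\infty$. This gives $K\geq L$. The same limits apply to \eqref{eq:single}, since $h(0)=1/2$.

2. We may assume $\lambda>0$. Take $\sigma_1=p\leq1/2$ and $A_1=1_{\{Y_0=1\}}-p$, so that $c=1-p$ and $b^2=p(1-p)$. Then $\PP_\sigma(S_n\geq nc)\geq p\lambda^{n-1}$. Set $\gamma=c$, let $n\to\infty$, and then let $p\to0$. We obtain $1/K'\leq\log(1/\lambda)\leq1/(\tau-1)$. In the same limit the rate in \eqref{eq:single} tends to $1/\kappa$, which proves the last claim.
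\end{proof}

\subsection{The Exact Asymptotic Variance}

In the setting of Theorem \ref{theo:main}, the partial sums $\sum_{j<l}\Phi^j(F)=(\Id-\Phi^l)R(1)F$ converge to $R(1)F$ in the Ces\`aro sense. Hence, by \eqref{eq:v} and \eqref{eq:vbound},
\[
v_\infty:=\lim_{n\to\infty}\frac{\omega(S_n^2)}n=v(1)\leq(m-1+2\tau)b^2.
\]
This is an upper bound on fluctuations in the spirit of the inverse uncertainty relations of \cite{BGGG23}. When $v_\infty$ is smaller than this worst case, the following bound is better for small $\gamma$.

\begin{prop}\label{prop:exact}
Under the assumptions of Theorem \ref{theo:main}, suppose that $v_\infty>0$. Then for all $\rho$, $\gamma>0$ and $n\geq1$,
\[
\PP_\rho\left(\frac{S_n}n\geq\gamma\right)\leq20N_\rho\exp\left(-\frac{n\gamma^2}{2v_\infty}\left(1-\frac{10\Theta^2b^2c\gamma}{v_\infty^2}\right)\right).
\]
\end{prop}
\begin{proof}
We keep the notation of the proof of Theorem \ref{theo:main}. By \eqref{eq:v}, on $\DD$ we have $|v|\leq1.3(2m-1+\frac83\tau)b^2\leq3.5\Theta b^2$. By \eqref{eq:small} and \eqref{eq:z0}, $(1-z_0)/\eta\leq\Theta t\leq1/5$. Cauchy's estimates for the Taylor coefficients of $v$ at $1$ thus give $|v(z_0)-v_\infty|\leq4.4\Theta^2b^2t$. Since $1-z_0=W(z_0)$, inequality \eqref{eq:real} yields
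\[
\log\frac1{z_0}\leq\frac{W(z_0)}{z_0}\leq\frac{v_\infty u^2}2+5\Theta^2b^2cu^3.
\]
The claim is trivial unless $10\Theta^2b^2c\gamma<v_\infty^2$. In that case $u=\gamma/v_\infty$ satisfies $\Theta t<v_\infty/(10\Theta b^2)\leq1/5$, and we conclude by \eqref{eq:mgfz} and Markov's inequality.
\end{proof}

\subsection{Time-dependent Observables}

When $\Psi$ is irreducible, the renewal equation also handles observables that change with time. The variance factor is larger, and the prefactor is $N_\rho$.

\begin{prop}\label{prop:time}
Assume (H) and that $\Psi$ is irreducible, and put $\bar\Theta=m-\frac12+\bar\tau$. Let $b,c>0$. For $k=1,\dots,n$, let $A_k$ be any selfadjoint operator on the probes $k,\dots,k+m-1$ with $\omega(A_k)=0$, $\omega(A_k^2)\leq b^2$ and $\|A_k\|\leq c$. Then for all $\rho$ and $\gamma>0$,
\[
\PP_\rho\left(\frac1n\sum_{k=1}^nA_k\geq\gamma\right)\leq N_\rho\exp\left(-n\frac{\gamma^2}{2\bar\Theta b^2}\,h\left(\frac{c\gamma}{b^2}\right)\right).
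\]
\end{prop}
\begin{proof}
Let $0<t=cu<1/\bar\Theta$, $\beta=b/c$ and $\Delta=t/(1-(m-\frac12)t)$, so that $\Delta<1-\lambda$. Let $x^{(k)}=\Phi_B(\one)$ with $B=\exp(u(A_k+\dots+A_n))$, regarded as an operator on the probes from $k$ onwards. Set $x^{(k)}=\one$ for $k>n$. As in \eqref{eq:renewal},
\[
x^{(k)}=\Phi(x^{(k+1)})+\sum_T\Phi_{w(T)}(x^{(\max T+m)}),
\]
where $T\subseteq\{k,\dots,n\}$ ranges over the translates of clusters that start at $k$. The bounds \eqref{eq:mono} and the word count of Step 1 remain valid. Consider
\[
M=\begin{pmatrix}1+\beta^2(\Delta-t)&\beta\Delta\\ \beta\Delta&\lambda+\Delta\end{pmatrix},\qquad e=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Since $Me\geq e$, the vectors $M^je$ increase componentwise with $j$. Backward induction on $k$ therefore gives
\[
\begin{pmatrix}|\langle\one,x^{(k)}\rangle|\\ \|\Pi x^{(k)}\|_2\end{pmatrix}\leq M^{n-k+1}e
\]
componentwise, and so $\|x^{(1)}\|_2\leq\|M\|^n$. The norm of $M$ is its largest eigenvalue, which satisfies
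\[
\|M\|\leq1+\beta^2(\Delta-t)+\frac{\beta^2\Delta^2}{1-\lambda-\Delta}=1+\frac{\bar\Theta b^2u^2}{1-\bar\Theta cu}.
\]
We conclude by \eqref{eq:Nrho}, Markov's inequality and \eqref{eq:legendre}.
\end{proof}

\section{Conclusions and Outlook}\label{sec:concl}

In finite dimension, irreducibility of the channel is enough for a Bernstein inequality for averages of translates of any local output observable. For $\tau\geq1$ the best variance factor is $m-1+2\tau$, and it is attained by a classical two-state chain. So, for given $m$ and $\tau\geq1$, neither quantum dynamics nor joint measurements enlarge the worst case Gaussian fluctuations.

We do not claim that the numbers $20$ and $5$ in Theorem \ref{theo:main} are optimal, and we have not determined the best variance factor for $\tau<1$. It would be useful to know whether Proposition \ref{prop:time} holds with $m-1+2\bar\tau$ in place of $2\bar\Theta$. Continuous time dynamics and adaptively chosen measurements are not covered by our results.

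\end{document}
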